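# Empirical Bayes for data integration with many meta-covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable selection when prior inclusion probabilities are learned from meta-covariates. The available consistency theory covers one meta-covariate that defines a fixed number of blocks. We give a finite-sample bound for any number and type of meta-covariates, any design and sub-Gaussian errors, together with a lower bound for all selection methods. For blocks, we remove the earlier restrictions on the number of blocks, the number of active covariates and the number of intermediate signals, and we weaken the betamin condition. For $q$ Gaussian meta-covariates, $p$ covariates and $s=p^{o(1)}$ active ones, we find the exact leading term of the signal strength needed for consistent selection, for every $q$. Empirical Bayes attains it adaptively. Learning the hyper-parameters costs nothing to first order when $q\ll s\log p$, whereas no method gains from the meta-covariates when $q\gg s\log p$.

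## 1. Introduction

Data integration seeks to improve the analysis of a dataset by using what was learned elsewhere. In regression, the outside information often comes as meta-covariates: each covariate carries a vector of annotations, effect estimates or list memberships from earlier studies. A common strategy lets prior inclusion probabilities depend on the meta-covariates through hyper-parameters that are learned from the main dataset. See Stingo et al. (2011) for an application and van de Wiel et al. (2019) for a review.

The closest theory is that of Rognon-Vael and Rossell (2025), RR from now on, which builds on Rognon-Vael, Rossell and Zwiernik (2025). Theorem 2 in RR shows that a two-step empirical Bayes posterior concentrates on the true model. It assumes Gaussian errors, a fixed number of blocks, $o(\sqrt n)$ active covariates under the default prior, and a bounded number of signals of intermediate size. Its betamin condition asks for a squared standardized signal of at least 12 times the log-number of inactive covariates in the block, and for a larger order of magnitude when that logarithm dominates $\log n$. RR list many meta-covariates and non-Gaussian errors as open problems.

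We address both problems, for estimators that maximize a penalized marginal likelihood. The constant 12 becomes 8 under the design condition of RR. It becomes arbitrarily close to the optimal value 2 when that condition is imposed on larger models and the log-number of active covariates is negligible. Constants matter here, because data integration often changes the required signal only by a constant factor. We also determine the cost of not knowing the hyper-parameters. With $B$ blocks of size $p_0$ and $k$ signals per active block, the threshold for the squared standardized signal is $2\log p_0+2(\log B)/k$. With $q$ Gaussian meta-covariates, whose mean is shifted by a vector of length $\Delta$ at the $s$ active covariates, it is
$$
2\log p-\Delta^2+\frac qs\log\Big(1+\frac{s\Delta^2}{q}\Big). \tag{1}
$$

Several other works are related. Butucea et al. (2018) obtained sharp thresholds in the sequence model without meta-covariates. Liu et al. (2025) found the order of the block threshold, but not its constant. Zhang, Liu and Yang (2026) proved consistency for penalties satisfying Kraft's inequality, allowing heavier tails than ours but with unspecified constants. Chen et al. (2026) proved consistency when a fixed number of source estimates guide the prior on the coefficients. To our knowledge, the threshold (1) and the empirical Bayes theory for unrestricted meta-covariates are new.

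Section 2 defines the estimators and relates them to full Bayes. Section 3 gives the general upper and lower bounds, and applies them to blocks and to continuous meta-covariates. Section 4 discusses limitations. All proofs are in the supplementary material.

## 2. Framework

Let $y=X\theta^*+\xi$, where $X$ is a fixed $n\times p$ matrix. We identify a model $\gamma\subseteq\{1,\dots,p\}$ with its indicator vector, and write $P_\gamma$ for the projection onto the column span of $X_\gamma$. The support of $\theta^*$ is $\gamma^*$, and $s=|\gamma^*|\ge1$. The set $\Gamma$ of candidate models contains $\gamma^*$, and $X_\gamma$ has full column rank for $\gamma\in\Gamma$.

As in RR, the analysis uses a Gaussian likelihood with known variance $\phi$ and Zellner's prior $\theta_\gamma\sim N(0,g\phi(X_\gamma^TX_\gamma/n)^{-1})$. Then
$$
p(y\mid\gamma)\propto\exp\Big\{\frac{\alpha\|P_\gamma y\|^2}{2\phi}-\tau|\gamma|\Big\},\qquad \alpha=\frac{gn}{1+gn},\quad \tau=\frac12\log(1+gn). \tag{2}
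$$
The meta-covariates $z_j$ are the rows of a matrix $Z$, whose column span contains the constant vector. Given $\omega$, covariates are included independently with log-odds $z_j^T\omega$. That is, $\pi(\gamma\mid\omega)=\exp\{\omega^TZ^T\gamma-A(\omega)\}$, where $A(\omega)=\sum_j\log(1+e^{z_j^T\omega})$. For a penalty $J$, we consider the posterior $\pi(\gamma\mid y,\hat\omega)$ on $\Gamma$, where
$$
\hat\omega\in\arg\max_\omega\; e^{-J(\omega)}\sum_{\gamma\in\Gamma}p(y\mid\gamma)\pi(\gamma\mid\omega). \tag{3}
$$

### 2.1. Empirical vs. full Bayes

With many meta-covariates one cannot expect $\hat\omega$ to be consistent. We instead work with the profile prior
$$
Q(\gamma)=\sup_\omega\pi(\gamma\mid\omega)e^{-J(\omega)}.
$$
Profiling a single inclusion probability goes back to George and Foster (2000), see also Scott and Berger (2010).

**Proposition 1.** *(i) Any solution to (3) satisfies*
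$$
1-\pi(\gamma^*\mid y,\hat\omega)\le\sum_{\gamma\in\Gamma\setminus\{\gamma^*\}}\frac{p(y\mid\gamma)Q(\gamma)}{p(y\mid\gamma^*)Q(\gamma^*)}. \tag{4}
$$
*(ii) Let $\Lambda$ be a finite convex function on an open convex set $\mathcal U$ containing all the points $Z^T\gamma$. Let $J=\Lambda^*-A$, where $\Lambda^*(\omega)=\sup_{u\in\mathcal U}\{\omega^Tu-\Lambda(u)\}$. Then (3) has a solution and $\log Q(\gamma)=\Lambda(Z^T\gamma)$.*

Part (ii) lets us choose the profile prior first and deduce the penalty. The EM algorithm for this penalty has an explicit M-step: if $\hat\pi$ is the current vector of posterior inclusion probabilities, the update is a subgradient of $\Lambda$ at $Z^T\hat\pi$. When $Q$ is the marginal prior of a hierarchical model, this is the mean-field variational update for $\omega$. See Zhang and Gao (2020) for other links between empirical and variational Bayes.

The bound (4) also holds for the ordinary posterior under a fixed prior proportional to $Q$, and hence so do all our upper bounds. In contrast to a remark in the discussion of RR, the gains from data integration are therefore available to full Bayes too.

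### 2.2. Hyper-parameter estimation

We build $Q$ from positive weights $W(\gamma)$, defined for all subsets $\gamma$, that satisfy two conditions.

**C1.** $\log W(\gamma)=\Lambda_0(Z^T\gamma)$ for a convex $\Lambda_0$ as in Proposition 1(ii).

**C2.** $\sum_{j\notin\gamma}W(\gamma\cup\{j\})\le W(\gamma)$ for all $\gamma$.

Under C2, $W(\gamma\cup\{j\})/W(\gamma)$ can be read as the probability that $j$ is the next active covariate, after learning from those in $\gamma$. This is a sequential form of the Kraft inequality used by Barron and Cover (1991).

Given $a\in(0,\alpha]$ and $\lambda\in(0,1]$, the *calibrated estimator* is the solution to (3) for the penalty that Proposition 1(ii) associates with
$$
\log Q(\gamma)=\tau|\gamma|+\frac\alpha a\log\big\{(\lambda\sqrt{1-a})^{|\gamma|}W(\gamma)\big\}. \tag{5}
$$
This is a convex function of $Z^T\gamma$, by C1 and because $|\gamma|$ is linear in $Z^T\gamma$. The parameter $\lambda$ will control the posterior mass of overfitted models.

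We give three examples. Let $w_j(\beta)=e^{z_j^T\beta}/\sum_ke^{z_k^T\beta}$. For any $Z$ one may take
$$
W(\gamma)=\int\prod_{j\in\gamma}w_j(\beta)\,d\Pi(\beta)\qquad\text{or}\qquad W(\gamma)=e^{-2\bar v|\gamma|}\max_\beta\Big\{e^{-\beta^T\Sigma^{-1}\beta/2}\prod_{j\in\gamma}w_j(\beta)\Big\}. \tag{6}
$$
Here $\Pi$ is any distribution under which $\|\beta\|$ has a finite exponential moment, $\Sigma$ is positive definite, and $\bar v=\max_jz_j^T\Sigma z_j$. For the default Gaussian hyper-prior in RR, $\bar v$ is an absolute constant.

For the third example, let $Z$ contain the indicators of $B$ blocks of sizes $p_1,\dots,p_B$. If $\gamma$ has $k_b$ covariates in block $b$, take
$$
W(\gamma)=\frac1{|\gamma|!}\prod_{b=1}^B\prod_{i=0}^{k_b-1}\frac{i+1/B}{p_b-i}. \tag{7}
$$

**Proposition 2.** *The weights in (6) and (7) satisfy C1 and C2.*

## 3. Theory for variable selection consistency

Our upper bounds require only the following condition on the errors, which need not be independent.

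**C3.** $E[e^{u^T\xi}]\le e^{\phi\|u\|^2/2}$ for all $u\in\mathbb R^n$.

To measure signal strength, for an integer $N\ge1$ let
$$
\rho_N=\min_G\lambda_{\min}\Big(\tfrac1nX_{\gamma^*\setminus G}^T(I-P_G)X_{\gamma^*\setminus G}\Big),\qquad \mu_N^2(M)=\frac{n\rho_N\|\theta^*_M\|^2}{\phi}\quad(M\subseteq\gamma^*).
$$
The minimum is over the sets $G\not\supseteq\gamma^*$ that are unions of at most $N$ models in $\Gamma$. Thus $\rho_1$ is the quantity $\rho(X)$ in RR, and $\rho_N=\rho_1$ if $\Gamma$ contains all models. If the models in $\Gamma$ have size at most $\bar s$, then $\rho_N$ is at least the smallest sparse eigenvalue of $X^TX/n$ of order $(N+1)\bar s$. From now on $\varepsilon\in(0,1/6]$ is fixed and $N=\lceil25/\varepsilon^2\rceil$.

### 3.1. Consistency with arbitrary meta-covariates

For $M\subseteq\gamma^*$ define
$$
\ell(M)=\log\frac{W(\gamma^*\setminus M)}{W(\gamma^*)}.
$$
This is the logarithmic loss for predicting the active covariates in $M$ from the remaining ones. The weights $W(\gamma)=p^{-|\gamma|}$, which ignore $Z$, give $\ell(M)=|M|\log p$. Informative meta-covariates make $\ell(M)$ smaller.

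**Theorem 1.** *Assume C1–C3 and let $\hat\omega$ be the calibrated estimator. The sums below run over the non-empty $M\subseteq\gamma^*$.*

*(i) If $gn\ge1$ and $a=1/2$, then*
$$
E[1-\pi(\gamma^*\mid y,\hat\omega)]\le2\lambda+3\sum_M(\sqrt2/\lambda)^{|M|}\,e^{\ell(M)-\mu_1^2(M)/8}.
$$
*(ii) If $gn\ge1/\varepsilon$ and $a=1-\varepsilon$, then*
$$
E[1-\pi(\gamma^*\mid y,\hat\omega)]\le2\lambda+3\sum_M\Big\{(\lambda\sqrt\varepsilon)^{-|M|}\,e^{\ell(M)-(1-3\varepsilon)\mu_N^2(M)/2}\Big\}^{\varepsilon}.
$$
*In particular, the right-hand side is at most $8\lambda$ if, for all such $M$,*
$$
\frac{1-3\varepsilon}2\,\mu_N^2(M)\ge\ell(M)+\frac{2|M|}\varepsilon\log\frac{2s}\lambda. \tag{8}
$$

The meta-covariates enter only through $\ell(M)$. They may be continuous, uninformative or more numerous than the observations, and the logistic prior may be misspecified.

We next show that the leading term in (8) cannot be improved. The proof is a change of measure in the style of Verdú and Han (1994).

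**Theorem 2.** *Draw $\gamma^*$ from any distribution $\nu$, and let $y\mid\gamma^*\sim N(X\theta(\gamma^*),\phi I)$, where $\theta(\gamma)$ is a given vector with support $\gamma$. For $m_0\in\mathbb R^n$, $L>0$ and $\eta\in(0,1)$, let $\mathcal H$ be the set of models such that*
$$
\log\frac1{\nu(\gamma)}\ge L\qquad\text{and}\qquad\frac{\|X\theta(\gamma)-m_0\|^2}{2\phi}\le(1-\eta)\log\frac1{\nu(\gamma)}.
$$
*Then every selector $\hat\gamma$ satisfies $\Pr(\hat\gamma=\gamma^*,\ \gamma^*\in\mathcal H)\le2e^{-\eta^2L/16}$.*

To compare this with (8), fix a set $T$ and its coefficients, and take $m_0=X_T\theta_T$. Let $\gamma^*=T\cup M$, where a set $M$ of $d$ further covariates is drawn with probability proportional to $W(T\cup M)$. If C2 is an equality for models of size below $s$, then $\log(1/\nu(\gamma^*))=\ell(M)-\log d!$. Under an orthonormal design the two theorems then match, up to factors close to 1 and terms of order $d\log(2s/\lambda)$.

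Our remaining lower bounds use equal coefficients, $\theta^*=\vartheta\gamma^*$ with $\vartheta>0$, and the quantity
$$
\bar\rho=\min_{m_0}\max_{|\gamma|=s}\frac{\|X\gamma-m_0\|^2}{ns}.
$$
They match the upper bounds whenever $\bar\rho\le(1+o(1))\rho_N$. For instance, if $X^TX/n=\rho I+(1-\rho)\mathbf 1\mathbf 1^T$ with $\rho\in(0,1]$, then $\bar\rho\le\rho\le\rho_N$. The same holds up to factors $1+o_P(1)$ for independent Gaussian rows with this covariance, provided that $\bar s\log p=o(n)$, which allows $p\gg n$. To see this, write $X=\sqrt\rho\,X_0+\sqrt{1-\rho}\,x_0\mathbf 1^T$ with standard Gaussian $X_0$ and $x_0$, and apply the usual singular value bounds (Davidson and Szarek, 2001) to $X_0$, before and after projecting out $x_0$.

### 3.2. Any number of blocks

Let block $b$ have $s_b$ active and $r_b=p_b-s_b$ inactive covariates. Let $\mu_{N,b}^2$ be the smallest $\mu_N^2(\{j\})$ over its active covariates, and define $\mu_{1,b}^2$ likewise.

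**Theorem 3.** *Assume C3. In (i) and (ii), let $\hat\omega$ be the calibrated estimator for the weights (7), with $a$ and $g$ as in the corresponding part of Theorem 1.*

*(i) For $a=1/2$,*
$$
E[1-\pi(\gamma^*\mid y,\hat\omega)]\le2\lambda+\frac{17s}\lambda\sum_{b:s_b>0}(r_b+1)\,B^{1/s_b}\,e^{-\mu_{1,b}^2/8}.
$$
*(ii) For $a=1-\varepsilon$, we have $E[1-\pi(\gamma^*\mid y,\hat\omega)]\le8\lambda$ if every block with $s_b>0$ satisfies*
$$
\frac{1-3\varepsilon}2\,\mu_{N,b}^2\ge\log p_b+\frac{\log B}{s_b}+\frac3\varepsilon\log\frac{2s}\lambda.
$$
*(iii) Let instead the block inclusion probabilities maximize the unpenalized marginal likelihood over $[0,1]^B$. Put $\kappa_b=\tau+\log\{(r_b+1)/(s_b+1)\}$. For every $u\in(0,1]$,*
$$
E[1-\pi(\gamma^*\mid y,\hat\omega)]\le11\sum_{b=1}^B\frac{(r_b+1)e^{-u\kappa_b}}{\sqrt{1-u\alpha}}+11\sum_{b:s_b>0}s_b\,e^{u\kappa_b-u\alpha(1-u\alpha)\mu_{1,b}^2/2}.
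$$

For comparison, we recall the assumptions of Theorem 2 in RR, where $s_b,r_b\ge1$. A1 says that $B$ is constant and A4 that $s=o(e^\tau)$. Let
$$
\kappa_b^\circ=\tau+\log(r_b/s_b),\qquad\psi=\tfrac12\big(1+\max_b(\log r_b)/\kappa_b^\circ\big).
$$
A5 requires that
$$
\sqrt{(1-\psi)/6}\;\mu_{1,b}-\sqrt{\kappa_b'}-\sqrt{\log s_b}\to\infty, \tag{9}
$$
where $\kappa_b'\ge\kappa_b^\circ$ is computed from the number of large signals in the block rather than from $s_b$. A6 restricts the numbers of intermediate and small signals.

**Corollary 1.** *Assume C3, A1, A4 and A5. The estimator in Theorem 3(i) with $\lambda=(1+gn)^{-1/8}$ satisfies*
$$
E[1-\pi(\gamma^*\mid y,\hat\omega)]\le(2+o(1))(1+gn)^{-1/8}.
$$
*If moreover $s=o((1-\psi)e^\tau)$, the estimator in Theorem 3(iii) satisfies $E[\pi(\gamma^*\mid y,\hat\omega)]\to1$.*

Hence Theorem 3(i) covers every case of Theorem 2 in RR, without A6 and with a rate. It also applies when A1, A4 and A5 fail. The gain in the betamin condition can be of unbounded order. Since $1-\psi\le\tau/(2\kappa_b^\circ)$, A4 and A5 force $\mu_{1,b}^2\ge12(\log r_b)^2/\tau$, whereas our conditions are linear in $\log p_b$.

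The term $(\log B)/s_b$ is the cost of finding the active blocks, shared among their signals. It is unavoidable.

**Corollary 2.** *Suppose that all blocks have size $p_0\to\infty$, that $s/k$ blocks contain $k$ active covariates each, and that the others contain none. Let $L_0=\log p_0+(\log B)/k$ and assume $\log s=o(L_0)$.*

*(i) If C3 holds and $\mu_{N,b}^2\ge2L_0/(1-4\varepsilon)$ in the active blocks, the estimator in Theorem 3(ii) with $\lambda=1/\log p_0$ satisfies $E[\pi(\gamma^*\mid y,\hat\omega)]\to1$.*

*(ii) Let $\xi\sim N(0,\phi I)$, let $\gamma^*$ be uniform over such supports, and let $\theta^*=\vartheta\gamma^*$. If $n\bar\rho\vartheta^2/\phi\le2(1-\varepsilon)L_0$, then $\Pr(\hat\gamma=\gamma^*)\to0$ for every selector.*

### 3.3. Many continuous meta-covariates

We now let $z_j=(1,\zeta_j)$ with $\zeta_j\in\mathbb R^q$. One may think of $\zeta_j$ as the standardized scores of covariate $j$ in $q$ earlier studies of unknown relevance.

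**C4.** The $\zeta_j$ are independent of each other and of $\xi$. They are $N(\beta^*,I)$ for $j\in\gamma^*$ and $N(0,I)$ otherwise.

**C5.** $p\to\infty$, $\log s=o(\log p)$ and $\Delta^2:=\|\beta^*\|^2=O(\log p)$.

When covariates are active independently with a common probability, C4 and Bayes' rule give inclusion probabilities that are logistic in $\zeta_j$, with slope $\beta^*$. No condition is placed on $q\ge1$. We use the weights
$$
W(\gamma)=p^{-|\gamma|}\int\prod_{j\in\gamma}e^{\beta^T\zeta_j-\|\beta\|^2/2}\,d\Pi(\beta), \tag{10}
$$
where under $\Pi$ the variance $\sigma^2$ is uniform on $[0,(\log p)^2/\sqrt q]$ and $\beta\mid\sigma^2\sim N(0,\sigma^2I)$. These weights satisfy C1, and they satisfy C2 on average over the inactive meta-covariates. They do not depend on $s$, $\Delta$ or $\theta^*$. Define
$$
\mathcal I=\Delta^2-\frac qs\log\Big(1+\frac{s\Delta^2}q\Big)\in[0,\Delta^2].
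$$

**Theorem 4.** *Assume C4 and C5.*

*(i) Assume also C3 and $gn\ge1/\varepsilon$. Let $\hat\omega$ be the calibrated estimator for (10), with $a=1-\varepsilon$ and $\lambda=1/\log p$. If*
$$
\frac{n\rho_N}\phi\min_{j\in\gamma^*}(\theta_j^*)^2\ge(2\log p-\mathcal I)_++16\varepsilon\log p,
$$
*then $E[\pi(\gamma^*\mid y,\hat\omega)]\to1$, where the expectation is over $(y,Z)$.*

*(ii) Let $\xi\sim N(0,\phi I)$. Independently, draw $\gamma^*$ uniformly among the models of size $s$ and $\beta^*$ uniformly on the sphere of radius $\Delta$. Let $\theta^*=\vartheta\gamma^*$. If*
$$
\frac{n\bar\rho\,\vartheta^2}\phi\le2\log p-\mathcal I-\varepsilon\log p,
$$
*then $\Pr(\hat\gamma=\gamma^*)\to0$ for every selector based on $(y,Z)$, even one that knows $(s,\Delta,\vartheta)$. If the selector also knows $\beta^*$, the same holds with $\Delta^2$ in place of $\mathcal I$.*

Since $\varepsilon$ is arbitrary, (1) is the exact first-order threshold on the designs described at the end of Section 3.1. Its three terms are the cost of searching among $p$ covariates, the gain for an oracle that knows $\beta^*$, and the cost of learning $\beta^*$.

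When $\Delta^2\asymp\log p$ there are three regimes. If $q=o(s\log p)$, then $\mathcal I=\Delta^2-o(\log p)$ and empirical Bayes matches the oracle, even with more hyper-parameters than active covariates. If $q\asymp s\log p$, then $\mathcal I/\Delta^2$ is bounded away from both 0 and 1. If $q/(s\log p)\to\infty$, then $\mathcal I=o(\log p)$. In this last regime no method gains from $Z$ to first order, and empirical Bayes loses nothing by using it.

The term $s\mathcal I/2$ is the Kullback–Leibler divergence of $q$ observations from a spiked covariance model, a model familiar from sparse principal components (Amini and Wainwright, 2009). Indeed, $\mathcal I=2\log p$ is the point at which the meta-covariates alone identify $\gamma^*$.

## 4. Discussion

The signal that empirical Bayes needs is governed by how well the meta-covariates predict some active covariates from the others. Consistent estimation of the hyper-parameters is not required. This is why their number can be unrestricted, and why no conditions are needed on the signals that a preliminary fit would detect.

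Our results have some limitations. They concern global maximizers of (3), rather than the two-step estimator in RR or a local mode reached by EM, and we make no claim about computing time. The variance $\phi$ is known. Theorems 1 and 3 hold for any $s$, but the constants are shown to be optimal only when $\log s$ is negligible relative to the leading term. The exact thresholds when $s$ is a power of $p$ remain open.

## Supplementary material

Sections 5–9 contain the proofs. By rescaling, we take $\phi=1$ throughout.

## 5. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For $\gamma\in\Gamma$,
$$
\pi(\gamma\mid y,\hat\omega)=\frac{p(y\mid\gamma)\pi(\gamma\mid\hat\omega)e^{-J(\hat\omega)}}{\sum_{\gamma'\in\Gamma}p(y\mid\gamma')\pi(\gamma'\mid\hat\omega)e^{-J(\hat\omega)}}.
$$
The numerator is at most $p(y\mid\gamma)Q(\gamma)$. The denominator is the maximum in (3), so it is at least $p(y\mid\gamma^*)Q(\gamma^*)$. This proves (i).

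For (ii), let $u=Z^T\gamma$. Then $\log\pi(\gamma\mid\omega)-J(\omega)=\omega^Tu-\Lambda^*(\omega)\le\Lambda(u)$. Equality holds when $\omega$ is a subgradient of $\Lambda$ at $u$, and one exists because $\mathcal U$ is open. Using the point $u+r\omega/\|\omega\|$ in the definition of $\Lambda^*$, for a small fixed $r>0$, gives $\omega^Tu-\Lambda^*(\omega)\le C-r\|\omega\|$. The objective in (3) is thus upper semicontinuous and vanishes at infinity, so it attains its maximum. ∎

*Proof of Proposition 2.* Choose $c$ with $Zc=\mathbf 1$ and put $\omega(\beta)=\beta-c\log\sum_ke^{z_k^T\beta}$. Then $\prod_{j\in\gamma}w_j(\beta)=\exp\{\omega(\beta)^TZ^T\gamma\}$ and $\|\omega(\beta)\|\le C(1+\|\beta\|)$.

For the first weights in (6), $\Lambda_0(u)=\log\int e^{\omega(\beta)^Tu}d\Pi(\beta)$ is convex. On the convex hull of the points $Z^T\gamma$ we have $\omega(\beta)^Tu\le0$, so the exponential moment makes $\Lambda_0$ finite on a neighborhood of that hull. C2 follows from $\sum_jw_j(\beta)=1$.

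For the second weights, $\Lambda_0$ is a supremum of affine functions, and it is finite everywhere because of the quadratic term. Let $\beta_0$ be the maximizer for $\gamma$, and let $\bar z=\sum_kw_k(\beta_0)z_k$. By strong concavity, moving to $\beta_0+h$ lowers the log-objective for $\gamma$ by at least $h^T\Sigma^{-1}h/2$. By concavity, it raises $\log w_j$ by at most $(z_j-\bar z)^Th$. Maximizing over $h$ gives
$$
\frac{W(\gamma\cup\{j\})}{W(\gamma)}\le w_j(\beta_0)\exp\big\{\tfrac12(z_j-\bar z)^T\Sigma(z_j-\bar z)-2\bar v\big\}\le w_j(\beta_0),
$$
which implies C2.

The weights (7) equal $E[\prod_bD_b^{k_b}]\prod_b(p_b-k_b)!/p_b!$, where $D$ is Dirichlet$(1/B,\dots,1/B)$. Both factors extend to log-convex functions on $\prod_b(-1/B,p_b+1)$, which gives C1. Adding one of the $p_b-k_b$ remaining covariates of block $b$ multiplies $W$ by $(k_b+1/B)/\{(|\gamma|+1)(p_b-k_b)\}$. These ratios add up to at most 1, which gives C2. ∎

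## 6. Proof of Theorem 1

### 6.1. Auxiliary results

For $\gamma\in\Gamma$ write $M=\gamma^*\setminus\gamma$, $F=\gamma\setminus\gamma^*$ and $T=\gamma\cap\gamma^*$. Let $m=X\theta^*$ and $\delta_\gamma=(I-P_\gamma)m$, so that $\|\delta_\gamma\|^2\ge\mu_1^2(M)$. For $a\in(0,1)$ put
$$
R_\gamma=\exp\big\{\tfrac a2\big(\|P_\gamma y\|^2-\|P_{\gamma^*}y\|^2\big)\big\}.
$$
For Gaussian errors and $v=0$, the next bound appears in Martin, Mess and Walker (2017).

**Lemma 1.** *Under C3, for every fixed $v\in\mathbb R^n$,*
$$
E\big[R_\gamma e^{av^T\xi}\big]\le(1-a)^{-|F|/2}\exp\Big\{-\frac a2\|\delta_\gamma\|^2+\frac{a^2}2\|\delta_\gamma-v\|^2+\frac{a^3\|P_\gamma v\|^2}{2(1-a)}\Big\}.
$$

*Proof.* The matrix $P=P_\gamma-P_T$ is a projection of rank $|F|$. Comparing residual sums of squares gives
$$
\|P_\gamma y\|^2-\|P_{\gamma^*}y\|^2=-\|\delta_\gamma\|^2-2\delta_\gamma^T\xi+\|P_\gamma\xi\|^2-\|P_{\gamma^*}\xi\|^2\le-\|\delta_\gamma\|^2-2\delta_\gamma^T\xi+\|P\xi\|^2.
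$$
Let $\xi'\sim N(0,I)$ be independent of $\xi$. For any $h$, C3 and a Gaussian integral give
$$
E\,e^{a\|P\xi\|^2/2+h^T\xi}=E\,e^{(\sqrt aP\xi'+h)^T\xi}\le E\,e^{\|\sqrt aP\xi'+h\|^2/2}=(1-a)^{-|F|/2}\exp\Big\{\frac{\|h\|^2}2+\frac{a\|Ph\|^2}{2(1-a)}\Big\}.
$$
Take $h=-a(\delta_\gamma-v)$, and use $P\delta_\gamma=0$ and $\|Pv\|\le\|P_\gamma v\|$. ∎

Let $\Gamma_M=\{\gamma\in\Gamma:\gamma^*\setminus\gamma=M\}$. To reach the optimal constant we find a single vector $v$ that is nearly orthogonal to every model in $\Gamma_M$. It plays a role similar to the score vector in debiased estimation (Zhang and Zhang, 2014).

**Lemma 2.** *Assume C3, let $a=1-\varepsilon$, and let $M$ and $\Gamma_M$ be non-empty. There is a non-random $v$ with $\|v\|^2\ge\mu_N^2(M)$ such that, for all $\gamma\in\Gamma_M$,*
$$
E\big[R_\gamma e^{av^T\xi}\big]\le(1-a)^{-|F|/2}e^{-a^2\|v\|^2/2}.
$$

*Proof.* Set $G_0=\emptyset$ and $G_{i+1}=G_i\cup\gamma_i$, where $\gamma_i$ minimizes $\|(I-P_{G_i\cup\gamma})m\|$ over $\gamma\in\Gamma_M$. Let $v_i=(I-P_{G_i})m$. The norms $\|v_i\|$ are non-increasing, so some $i\in\{1,\dots,N\}$ satisfies $\|v_i\|^2-\|v_{i+1}\|^2\le\|v_1\|^2/N$. Take $v=v_i$. The set $G_i$ is a union of at most $N$ models and $\gamma^*\setminus G_i=M$, hence $\|v\|^2\ge\mu_N^2(M)$.

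Fix $\gamma\in\Gamma_M$ and write $\delta=\delta_\gamma$. By construction $\|v\|\le\|v_1\|\le\|\delta\|$, and
$$
\|P_\gamma v\|^2\le\|P_{G_i\cup\gamma}v\|^2=\|v\|^2-\|(I-P_{G_i\cup\gamma})m\|^2\le\|v_i\|^2-\|v_{i+1}\|^2\le\|\delta\|^2/N.
$$
The vector $\delta-v=(P_{G_i}-P_\gamma)m$ lies in the span of $X_{G_i\cup\gamma}$ and has norm at most $2\|\delta\|$. Therefore $|v^T(\delta-v)|\le2\|\delta\|^2/\sqrt N$, and
$$
\|\delta-v\|^2=\|\delta\|^2-\|v\|^2-2v^T(\delta-v)\le\|\delta\|^2-\|v\|^2+4\|\delta\|^2/\sqrt N.
$$
The exponent in Lemma 1 is then at most
$$
-\frac{a^2\|v\|^2}2-\frac{a\|\delta\|^2}2\Big(\varepsilon-\frac4{\sqrt N}-\frac1{\varepsilon N}\Big).
$$
The term in parentheses is positive because $N\ge25/\varepsilon^2$. ∎

The next lemma applies to any penalty $J$. Like Rossell (2022) and RR, we bound expected posterior probabilities, but we add up over the false inclusions before taking the power $\varepsilon$.

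**Lemma 3.** *Assume C3 and $0<Q<\infty$. For $a\in(0,\alpha]$ let $c(\gamma)=\{Q(\gamma)e^{-\tau|\gamma|}\}^{a/\alpha}$ and*
$$
D(M)=\sum_{F:F\cap\gamma^*=\emptyset}(1-a)^{-|F|/2}\,\frac{c((\gamma^*\setminus M)\cup F)}{c(\gamma^*)}.
$$
*Then*
$$
E[1-\pi(\gamma^*\mid y,\hat\omega)]\le D(\emptyset)-1+\sum_{M\ne\emptyset}D(M)e^{-a(1-a)\mu_1^2(M)/2}. \tag{11}
$$
*If $a=1-\varepsilon$, then also*
$$
E[1-\pi(\gamma^*\mid y,\hat\omega)]\le D(\emptyset)-1+\sum_{M\ne\emptyset}\big\{D(M)e^{-(1-3\varepsilon)\mu_N^2(M)/2}\big\}^\varepsilon. \tag{12}
$$

*Proof.* By (2), the summand in (4) raised to the power $a/\alpha$ equals $R_\gamma c(\gamma)/c(\gamma^*)$. Let $Y_M$ be the sum of these terms over $\Gamma_M\setminus\{\gamma^*\}$. For $0<u\le1$ and $x_i\ge0$ we have $\min(1,\sum_ix_i)\le\min(1,\sum_ix_i^u)$. Hence
$$
1-\pi(\gamma^*\mid y,\hat\omega)\le\sum_{M\subseteq\gamma^*}\min(1,Y_M).
$$
Lemma 1 with $v=0$ gives $E[Y_\emptyset]\le D(\emptyset)-1$ and $E[Y_M]\le D(M)e^{-a(1-a)\mu_1^2(M)/2}$. This proves (11).

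Now let $a=1-\varepsilon$, let $M$ and $\Gamma_M$ be non-empty, and take $v$ from Lemma 2. By Hölder's inequality and C3,
$$
E[Y_M^\varepsilon]\le\big(E[Y_Me^{av^T\xi}]\big)^\varepsilon\big(E[e^{-\varepsilon v^T\xi}]\big)^{a}\le D(M)^\varepsilon\exp\big\{-\tfrac\varepsilon2(a^2-a\varepsilon)\|v\|^2\big\}.
$$
Since $a^2-a\varepsilon\ge1-3\varepsilon$ and $\min(1,Y_M)\le Y_M^\varepsilon$, this proves (12). ∎

### 6.2. Completing the proof

The conditions on $gn$ ensure that $a\le\alpha$. By (5), $c(\gamma)=(\lambda\sqrt{1-a})^{|\gamma|}W(\gamma)$. With $T=\gamma^*\setminus M$,
$$
D(M)=(\lambda\sqrt{1-a})^{-|M|}e^{\ell(M)}\sum_{F:F\cap\gamma^*=\emptyset}\lambda^{|F|}\frac{W(T\cup F)}{W(T)}. \tag{13}
$$
Applying C2 a total of $f$ times shows that the sum of $W(T\cup F)$ over sets $F$ of size $f$ disjoint from $T$ is at most $W(T)/f!$. The sum in (13) is therefore at most $e^\lambda$. Since $e^\lambda\le3$ and $e^\lambda-1\le2\lambda$, the two bounds follow from (11) and (12).

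Under (8), using $\varepsilon^{-\varepsilon/2}\le2$, each summand in (ii) is at most $(\lambda/s)^{|M|}$. These add up to at most $(1+\lambda/s)^s-1\le2\lambda$, which gives the bound $8\lambda$. ∎

## 7. Proof of Theorem 2

Let $\Pr_\gamma$ be the law of $y$ given $\gamma^*=\gamma$, and let $\Pr_0$ be the law $N(m_0,I)$. Fix $\gamma\in\mathcal H$ with $\nu(\gamma)>0$, and put $L_\gamma=\log(1/\nu(\gamma))$. Under $\Pr_\gamma$, the log-likelihood ratio against $\Pr_0$ is $N(x,2x)$, where $x=\|X\theta(\gamma)-m_0\|^2/2\le(1-\eta)L_\gamma$. It exceeds $(1-\eta/2)L_\gamma$ with probability at most $e^{-\eta^2L_\gamma/16}$. Splitting on this event gives
$$
\nu(\gamma)\,{\Pr}_\gamma(\hat\gamma=\gamma)\le\nu(\gamma)e^{-\eta^2L/16}+e^{-\eta L/2}\,{\Pr}_0(\hat\gamma=\gamma).
$$
The events $\{\hat\gamma=\gamma\}$ are disjoint, so summing over $\mathcal H$ gives the result. ∎

## 8. Proofs of Theorem 3 and Corollaries 1 and 2

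We use the following fact. If non-negative numbers $x_i$ have sum at most $1/2$, then
$$
\prod_i(1-x_i)^{-1}-1\le2\sum_ix_i. \tag{14}
$$
In both applications below, the claimed bound exceeds 1, and is trivial, if the sum exceeds $1/2$.

*Proof of Theorem 3(i) and (ii).* Let $M$ have $d_b$ elements in block $b$. By (7),
$$
e^{\ell(M)}=\frac{s!}{(s-|M|)!}\prod_b\frac{(r_b+d_b)!/r_b!}{\prod_{i=s_b-d_b}^{s_b-1}(i+1/B)}.
$$
The numerator for block $b$ is at most $d_b!\,(r_b+1)^{d_b}$. If $d_b<s_b$, the denominator is at least
$$
d_b!\binom{s_b}{d_b}\frac{s_b-d_b}{s_b}\ge d_b!\binom{s_b}{d_b}2^{-d_b}.
$$
If $d_b=s_b\ge1$, it is at least $(s_b-1)!/B\ge d_b!\,2^{-d_b}/B$. Therefore
$$
e^{\ell(M)}\le\prod_{b:s_b>0}\binom{s_b}{d_b}^{-1}\big\{2s(r_b+1)B^{1/s_b}\big\}^{d_b}. \tag{15}
$$
There are $\prod_b\binom{s_b}{d_b}$ sets $M$ with given $(d_b)$. The sum in Theorem 1(i) is thus bounded by the left-hand side of (14), with $x_b=2\sqrt2\,s(r_b+1)B^{1/s_b}e^{-\mu_{1,b}^2/8}/\lambda$. Part (i) follows because $12\sqrt2<17$. For (ii), the bound (15) and $r_b+1\le p_b$ show that (8) holds. ∎

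*Proof of Theorem 3(iii).* Proposition 1(i) and Lemma 3 do not depend on how the prior is parameterized. Here $Q(\gamma)=\prod_bQ_b(k_b)$, with $Q_b(k)=(k/p_b)^k(1-k/p_b)^{p_b-k}$ and $0^0=1$.

Since $(k+1)^{k+1}/k^k\in[k+1,e(k+1)]$, the ratio $Q_b(k+1)/Q_b(k)$ is within a factor $e$ of $(k+1)/(p_b-k)$. If $\gamma$ misses $d$ active covariates and includes $f$ inactive ones in block $b$, it follows that
$$
\frac{Q_b(s_b-d+f)}{Q_b(s_b)}\le e^{d+f}\frac{(s_b-d+f)!\,(r_b+d-f)!}{s_b!\,r_b!}\le\frac{\{e(s_b+1)\}^f}{\binom{r_b}f}\cdot\frac{\{e(r_b+1)\}^d}{\binom{s_b}d}.
$$
The last step uses $(s_b-d+f)!\le(s_b-d)!\,f!\,(s_b+1)^f$ and $(r_b+d-f)!\le(r_b-f)!\,d!\,(r_b+1)^d$.

Apply (11) with $a=u\alpha$. In block $b$ there are $\binom{r_b}f\binom{s_b}d$ choices of the two sets, and $\binom{r_b}f\le(r_b+1)^f$, $\binom{s_b}d\le s_b^d$. The right-hand side of (11) is thus bounded by the left-hand side of (14), applied to the numbers
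$$
x_b=\frac{e(r_b+1)e^{-u\kappa_b}}{\sqrt{1-a}},\qquad x_b'=2e\,s_b\,e^{u\kappa_b-a(1-a)\mu_{1,b}^2/2},
$$
with $x_b'=0$ if $s_b=0$. The result follows because $4e<11$. ∎

*Proof of Corollary 1.* A4 implies $\tau\to\infty$, so $\alpha\to1$. Since $\psi\ge1/2$, (9) gives $\mu_{1,b}^2/12\ge\kappa_b^\circ+\log s_b=\log r_b+\tau$ for large $n$. With $\lambda=e^{-\tau/4}$, the bound in Theorem 3(i) is at most $2\lambda+34B^2se^{-5\tau/4}$. This equals $(2+o(1))\lambda$ by A1 and A4.

For the second claim take $u=\psi$ in Theorem 3(iii), and note that $\kappa_b=\kappa_b^\circ+O(1)$. By the definition of $\psi$, we have $\psi\kappa_b^\circ\ge\log r_b+(\tau-\log s_b)/2$. The first sum is thus $O(\{se^{-\tau}/(1-\psi)\}^{1/2})=o(1)$. Once $\alpha\ge2/3$, we have $\psi\alpha(1-\psi\alpha)/2\ge(1-\psi)/6$, so the second sum vanishes by (9). ∎

*Proof of Corollary 2.* Part (i) follows from Theorem 3(ii), because $\log(2s/\lambda)=o(L_0)$. For (ii), the logarithm of the number of supports is
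$$
\log\binom B{s/k}+\frac sk\log\binom{p_0}k\ge\frac sk\log\frac{Bk}s+s\log\frac{p_0}k\ge s(L_0-\log s).
$$
For a suitable $m_0$, all supports satisfy $\|\vartheta X\gamma-m_0\|^2/2\le sn\bar\rho\vartheta^2/2\le(1-\varepsilon)sL_0$. Apply Theorem 2 with $L=s(L_0-\log s)$ and $\eta=\varepsilon/2$. ∎

## 9. Proof of Theorem 4

The proof has four steps. We express $W(\gamma)$ through a single statistic, evaluate $W(\gamma^*)$, and bound $\ell(M)$ uniformly in $M$, which gives (i). The last step proves (ii).

**Step 1.** The integrand in (10), including the factor $p^{-|\gamma|}$, is $\exp\{\omega(\beta)^TZ^T\gamma\}$ with $\omega(\beta)=(-\log p-\|\beta\|^2/2,\beta)$. Since $\sigma^2$ is bounded, the log-moment generating function of $\omega(\beta)$ is finite whenever its first argument exceeds a negative constant. Thus C1 holds.

For non-empty $\gamma$, let $V_\gamma=\|\sum_{j\in\gamma}\zeta_j\|^2/|\gamma|$ and $U_\gamma=V_\gamma-q$, and set $U_\emptyset=0$. Given $\sigma^2$, the integral in (10) equals $\exp f_\gamma(1+|\gamma|\sigma^2)$, where
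$$
f_\gamma(x)=-\frac q2\log x+\frac{V_\gamma}2\Big(1-\frac1x\Big).
$$
The maximum of $f_\gamma$ over $x\ge1$ is attained at $x_\gamma=\max(1,V_\gamma/q)$. It equals $\Psi(U_\gamma)/2$, where $\Psi(x)=x_+-q\log(1+x_+/q)$. Hence, for all $\gamma$,
$$
\log W(\gamma)\le-|\gamma|\log p+\Psi(U_\gamma)/2. \tag{16}
$$
The function $\Psi$ is non-negative, non-decreasing, convex and 1-Lipschitz, and $\Psi'$ is $1/q$-Lipschitz. In particular $0\le\Psi(x-q\Psi'(x))\le\Psi(x)-q\Psi'(x)^2/2$, so $\sqrt q\,\Psi'\le\sqrt{2\Psi}$. It follows that, for $h_1,h_2\ge0$,
$$
|x'-x|\le h_1+h_2\sqrt q\quad\Longrightarrow\quad|\Psi(x')-\Psi(x)|\le h_1+h_2\sqrt{2\Psi(x)}+h_2^2/2. \tag{17}
$$

**Step 2.** The variable $V_{\gamma^*}$ is non-central chi-squared, with mean $q+s\Delta^2$ and variance $2q+4s\Delta^2$. Since $\Psi(s\Delta^2)=s\mathcal I\le s\Delta^2$, (17) gives
$$
\Psi(U_{\gamma^*})=s\mathcal I+O_P\big(1+\sqrt{s\Delta^2}\big). \tag{18}
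$$
On the interval $[x_{\gamma^*},x_{\gamma^*}+q^{-1/2}]$ we have
$$
f_{\gamma^*}'(x)=\frac{V_{\gamma^*}-qx}{2x^2}\ge-\frac{\sqrt q+(q-V_{\gamma^*})_+}2.
$$
Also $(q-V_{\gamma^*})_+=O_P(\sqrt q)$, because $V_{\gamma^*}$ is stochastically larger than $\chi_q^2$. So $f_{\gamma^*}\ge\Psi(U_{\gamma^*})/2-O_P(1)$ on this interval.

The corresponding values of $\sigma^2$ form an interval of length $1/(s\sqrt q)$. Its right end is $\{(U_{\gamma^*})_+/\sqrt q+1\}/(s\sqrt q)=O_P(\log p)/\sqrt q$. With probability tending to 1 it therefore lies in the support of the prior, where it has mass $1/\{s(\log p)^2\}$. By C5,
$$
\log W(\gamma^*)\ge-s\log p+\Psi(U_{\gamma^*})/2-o_P(\log p). \tag{19}
$$

**Step 3.** Let $M\subset\gamma^*$ have size $d\ge1$, and let $T=\gamma^*\setminus M$ have size $t=s-d\ge1$. Write $U_T-(t/s)U_{\gamma^*}$ in terms of the standard Gaussian vector $(\zeta_j-\beta^*)_{j\in\gamma^*}$. The terms in $\Delta^2$ cancel, and what remains is a linear form plus a centered quadratic form.

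The linear form has variance $4\Delta^2td/s\le4\Delta^2d$. The quadratic form has matrix
$$
K=\Big(\frac{\mathbf 1_T\mathbf 1_T^T}t-\frac ts\,\frac{\mathbf 1_{\gamma^*}\mathbf 1_{\gamma^*}^T}s\Big)\otimes I_q,\qquad\|K\|_{\rm op}\le1,\qquad\|K\|_F^2=q\Big(1-\frac{t^2}{s^2}\Big)\le\frac{2qd}s.
$$
A centered quadratic form in a standard Gaussian vector exceeds $2\|K\|_F\sqrt x+2\|K\|_{\rm op}x$ with probability at most $e^{-x}$ (Boucheron, Lugosi and Massart, 2013, Example 2.12). Take $x=dH$, where $H=\log(s\log p)=o(\log p)$. With probability at least $1-2e^{-dH}$,
$$
U_T\le\frac tsU_{\gamma^*}+d\big(2\Delta\sqrt{2H}+2H\big)+2d\sqrt{2H/s}\,\sqrt q.
$$
Since $\sum_{d\ge1}2s^de^{-dH}\to0$, this holds for all $M$ simultaneously with probability tending to 1.

Convexity and $\Psi(0)=0$ give $\Psi(tx/s)\le(t/s)\Psi(x)$. By monotonicity and (17), on the event above,
$$
\Psi(U_T)\le\frac ts\Psi(U_{\gamma^*})+d\Big\{2\Delta\sqrt{2H}+6H+4\sqrt{H\Psi(U_{\gamma^*})/s}\Big\}.
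$$
This is also true for $T=\emptyset$. The term in braces does not depend on $M$, and it is $o_P(\log p)$ by C5 and (18). Combining with (16), (18) and (19), there is an event $\mathcal E$, determined by $(\zeta_j)_{j\in\gamma^*}$ and with $\Pr(\mathcal E)\to1$, on which
$$
\ell(M)\le|M|\big(\log p-\mathcal I/2+\tfrac\varepsilon4\log p\big)\qquad\text{for all }M\subseteq\gamma^*. \tag{20}
$$

Apply (12) and (13) conditionally on $Z$, and then average over the inactive meta-covariates. For $F$ disjoint from $\gamma^*$, (10) shows that the conditional mean of $W(T\cup F)$ given $(\zeta_j)_{j\in\gamma^*}$ is $p^{-|F|}W(T)$. The sum in (13) thus has conditional mean at most $(1+\lambda/p)^p\le e^\lambda$. By Jensen's inequality, the bound in Theorem 1(ii) holds conditionally on $(\zeta_j)_{j\in\gamma^*}$.

The betamin condition, $\mathcal I\ge0$ and $\varepsilon\le1/6$ give
$$
(1-3\varepsilon)\mu_N^2(M)/2\ge|M|(\log p-\mathcal I/2+\varepsilon\log p).
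$$
By (20), on $\mathcal E$ and for large $p$, the conditional bound is at most $2\lambda+3\{(1+p^{-\varepsilon^2/2})^s-1\}$. This tends to 0 by C5, which proves (i).

**Step 4.** Let $\mathcal L_\gamma$ be the density of $Z$ given $\gamma^*=\gamma$, with $\beta^*$ integrated out, relative to the law under which all $\zeta_j$ are $N(0,I)$. With $S_\gamma=s^{-1/2}\sum_{j\in\gamma}\zeta_j$ and $u$ uniform on the unit sphere,
$$
\mathcal L_\gamma=e^{-s\Delta^2/2}\,E_u\big[e^{\sqrt s\Delta\,u^TS_\gamma}\big].
$$
Let $\tilde\beta\sim N(0,s\Delta^2I/q)$. By Stirling's formula, the $\chi_q^2$ density is at least $c/\sqrt q$ on $[q,q+\sqrt q]$, for an absolute constant $c\in(0,1)$. Hence $\Pr(s\Delta^2\le\|\tilde\beta\|^2\le s\Delta^2+1)\ge c/(1+s\Delta^2)$. The function $r\mapsto E_u[e^{ru^TS_\gamma}]$ is non-decreasing for $r\ge0$, so
$$
\frac{ce^{-1/2}}{1+s\Delta^2}\,\mathcal L_\gamma\le E_{\tilde\beta}\big[e^{\tilde\beta^TS_\gamma-\|\tilde\beta\|^2/2}\big]=e^{f_\gamma(1+s\Delta^2/q)}\le e^{\Psi(U_\gamma)/2}.
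$$
By (18), $\log\mathcal L_{\gamma^*}\le s\mathcal I/2+o_P(s\log p)$.

Let $\bar{\mathcal L}$ be the average of $\mathcal L_\gamma$ over the models of size $s$. It is the marginal density of $Z$, so $\Pr(\bar{\mathcal L}\le1/\log p)\le1/\log p$. The law of $\gamma^*$ given $Z$ is $\nu(\gamma)=\mathcal L_\gamma/\{\binom ps\bar{\mathcal L}\}$. Since $\log\binom ps\ge s\log(p/s)$, with probability tending to 1,
$$
\log\frac1{\nu(\gamma^*)}\ge L:=s\big(\log p-\mathcal I/2-\tfrac\varepsilon4\log p\big).
$$
By the assumption on $\vartheta$, there is an $m_0$ such that all models of size $s$ satisfy
$$
0\le\tfrac12\|\vartheta X\gamma-m_0\|^2\le L-\tfrac\varepsilon4s\log p\le(1-\varepsilon/4)L.
$$
In particular $L\to\infty$. Given $\gamma^*$, the outcome $y$ is independent of $Z$. Theorem 2, applied conditionally on $Z$ with $\eta=\varepsilon/4$, gives $\Pr(\hat\gamma=\gamma^*)\to0$.

If $\beta^*$ is known, we condition on it. Then $\log\mathcal L_{\gamma^*}\sim N(s\Delta^2/2,s\Delta^2)$, and the same argument applies with $\Delta^2$ in place of $\mathcal I$. ∎
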